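\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof that EM Converges\\ for a Mixture of Many Linear Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kwon and Caramanis showed that the Expectation-Maximization (EM) algorithm converges locally for a noisy mixture of $k$ linear regressions with unknown mixing weights, with a statistical error that does not grow with the distances between the regression vectors. We give a short proof of their population and finite-sample theorems. Both follow from one bound on the overlap of two components, and that bound is a single Gaussian integral. The proof also gives more. If $\pi_{\min}$ is the smallest mixing weight, a signal-to-noise ratio (SNR) of order $1/\pi_{\min}$ suffices, with no logarithmic factor. Accuracy $\epsilon$ requires $\tilde O(d/(\pi_{\min}\epsilon^2))$ samples per iteration, which saves a factor of $k$.
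\end{abstract}

\section{Introduction}

The EM algorithm fits a latent variable model by alternately computing the posterior of the hidden labels and refitting the parameters. In a mixture of linear regressions (MLR), each observation comes from one of $k$ linear models, and an iteration of EM solves $k$ weighted least squares problems. The weights are what make the analysis hard. Any two models make nearly the same prediction on some covariates, so some observations are always assigned to the wrong model, and one must show that they do little harm.

Kwon and Caramanis \cite{KC} did this for arbitrary $k$. For balanced mixtures, they showed that EM converges linearly if the SNR is $\tilde\Omega(k)$ and the initial error is an $\tilde O(1/k)$ fraction of the separation, and that its statistical error scales with the noise alone. Their proof is a long case analysis. In this paper we prove the same results, under weaker hypotheses, by a direct computation.

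\subsection{Related Work}

Balakrishnan, Wainwright and Yu \cite{BWY} developed the scheme of analyzing population EM first and then passing to finite samples, and applied it to two symmetric regressions. For that model, global convergence \cite{KQCCD} and optimal rates \cite{KHC} are known. Without noise, Yi, Caramanis and Sanghavi analyzed alternating minimization for two components \cite{YCS14} and for $k$ components \cite{YCS16}. Ghosh and Ramchandran \cite{GR} showed that its convergence is super-linear for two components.

The closest work is \cite{KC}, and we know of no other proof of its theorems. Later results on $k$ regressions concern other settings: gradient EM without a generative model \cite{GM,Ghosh}, groups of observations that share a label \cite{TCK}, or components with separated covariate distributions \cite{CVD}. For Gaussian mixtures there are parallel local results \cite{KCgmm,SN,BKL}. The idea that the posterior weight should stay inside the tail estimate, where it damps samples from distant components, appears in \cite{KC,KCgmm,SN}. We use it too.

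\subsection{Main Contribution}

The proof in \cite{KC} divides the samples into a good event and several bad events, with thresholds tuned to each pair of components, and bounds Gaussian moments conditionally on each event. This is done separately for the Gram matrix, the residual vector and the mixing weights. A second argument, through the mean value theorem, covers errors below the noise level. The finite-sample analysis then proves concentration event by event.

We replace these steps by two observations.
\begin{enumerate}
\item The error in a posterior weight is exactly a sum of pairwise overlaps, each multiplied by a hyperbolic tangent. The regimes of large and small error become the two inequalities $|\tanh x|\le 1$ and $|\tanh x|\le |x|$.
\item A posterior weight is at most any fractional power of a likelihood ratio. For a suitable power, this bounds an exponential moment of the overlap by a Gaussian integral.
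\end{enumerate}
The one exponential moment controls the Gram matrix, the residual vector and the mixing weights together. It also supplies the hypothesis of Bernstein's inequality, so finite samples need no new estimate.

The fractional power is Chernoff's classical device for bounding the error of a test \cite{Chernoff}. From \cite{KC} we keep the representation of the new error as $A^{-1}B$, the comparison with the true posterior weights, and the measurement of mixing weights in relative error. The only outside results we use are Bernstein's inequality and the standard net of the sphere, both stated in Appendix~\ref{app:finite}.

\section{Preliminaries}

Let $k\ge2$. Under the $j$th component $\D_j$, the pair $(X,Y)\in\mathbb R^d\times\mathbb R$ satisfies
\[
Y=\ip{X}{\beta_j^*}+e,\qquad X\sim\mathcal N(0,I_d),\quad e\sim\mathcal N(0,1),
\]
with $X$ and $e$ independent. The data come from $\D=\sum_j\pi_j^*\D_j$, where all $\pi_j^*>0$. Neither the $\beta_j^*$ nor the $\pi_j^*$ are known. A known noise variance $\sigma^2$ reduces to this case on dividing $Y$ and the regression vectors by $\sigma$.

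\subsection{The EM Algorithm}

Given an estimate $(\pi_j,\beta_j)_{j\le k}$, let $r_j=Y-\ip{X}{\beta_j}$. One iteration computes
\begin{align*}
\text{E-step:}\qquad & w_j=\frac{\pi_j\exp(-r_j^2/2)}{\sum_l\pi_l\exp(-r_l^2/2)},\\
\text{M-step:}\qquad & \beta_j^+=\Eh[w_jXX^\top]^{-1}\,\Eh[w_jXY],\qquad \pi_j^+=\Eh[w_j].
\end{align*}
In \emph{population EM}, $\Eh$ is the expectation $\E$ under $\D$. In \emph{sample-splitting EM}, $n$ independent samples are divided into $T$ batches of size $m=n/T$, and at each iteration $\Eh$ is the average $\E_m$ over a new batch.

\subsection{Notations}

Write $R_{\min}=\min_{j\ne l}\|\beta_j^*-\beta_l^*\|$ for the SNR, $\pi_{\min}=\min_j\pi_j^*$, and $\rho_\pi=\max_j\pi_j^*/\pi_{\min}$. Set
\[
D=\max_j\,\max\bigl\{\|\beta_j-\beta_j^*\|,\ |\pi_j/\pi_j^*-1|\bigr\},\qquad S=1+D,\qquad \kappa=\pi_{\min}R_{\min}.
\]
Thus $D$ is the error of the current estimate, and $S$ bounds the standard deviation of $r_j$ under $\D_j$. The error after one more iteration is $D^+$, and the error of the $t$th iterate is $D^{(t)}$.

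Let $r_j^*$ and $w_j^*$ be $r_j$ and $w_j$ at the true parameters. Since $w_j^*$ is the posterior probability of component $j$,
\begin{equation}\label{eq:bayes}
\E[w_j^*f]=\pi_j^*\,\E_{\D_j}[f]
\end{equation}
for every nonnegative or integrable function $f$ of $(X,Y)$.

\section{Main Results}

Fix the universal constant $c=1/(16\cdot10^6)$, which we have not tried to optimize. Call an estimate \emph{admissible} if
\[
|\pi_j-\pi_j^*|\le\pi_j^*/2\quad\text{and}\quad\|\beta_j-\beta_j^*\|\le c\,\pi_{\min}R_{\min}\qquad\text{for all }j.
\]

\begin{theorem}\label{thm:pop}
Suppose that $R_{\min}\ge1/(c\,\pi_{\min})$ and that the initial estimate is admissible. Then population EM satisfies $D^{(t)}\le2^{-t}D^{(0)}$ for all $t$. In particular, $\max_j\|\beta_j^{(T)}-\beta_j^*\|\le\epsilon$ once $T\ge\log_2(D^{(0)}/\epsilon)$.
\end{theorem}

\begin{remark}[Hypotheses]
Theorems 3.1 and 3.2 of \cite{KC} assume the same condition on the initial weights, together with
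\[
R_{\min}\ge C'k\rho_\pi\log^2(k\rho_\pi),\qquad \|\beta_j^{(0)}-\beta_j^*\|\le \frac{c'R_{\min}}{k\rho_\pi\log k}
\]
for suitable universal constants. Since $\max_j\pi_j^*\ge1/k$, we have $k\rho_\pi\ge1/\pi_{\min}$. So these conditions imply ours, with $C'=1/(c\log^22)$ and $c'=c\log2$.
\end{remark}

\begin{theorem}\label{thm:finite}
There is a universal constant $C$ with the following property. Under the hypotheses of Theorem~\ref{thm:pop}, let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and
\[
\frac nT\ \ge\ C\,\frac{d+\log(kT/\delta)}{\pi_{\min}\,\epsilon^2}.
\]
Then, with probability at least $1-\delta$, sample-splitting EM satisfies $D^{(t)}\le2^{-t}D^{(0)}+\epsilon/2$ for all $t\le T$. In particular, $\max_j\|\beta_j^{(T)}-\beta_j^*\|\le\epsilon$ if $T\ge\log_2(2D^{(0)}/\epsilon)$.
\end{theorem}

\begin{remark}[Sample size]
The batch size in \cite{KC} is $\tilde O(kd/(\pi_{\min}\epsilon^2))$. The success probability $1-1/\mathrm{poly}(n)$ used there corresponds to $\delta=1/\mathrm{poly}(n)$. An upper bound on $\epsilon$ is implicit there as well, since the M-step needs at least $d$ samples. With noise variance $\sigma^2$, the final error in the regression vectors is $\sigma\epsilon$, however far apart they are.
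\end{remark}

\paragraph{Discussion of Main Results.}
In \cite{KC} the number of iterations is written $O(\log(b/\epsilon))$, where $b=\max_j\|\beta_j^{(0)}-\beta_j^*\|$, while our $D^{(0)}$ also counts the error in the weights. If $b\ge1/2$, or more generally if $b$ is at least the initial relative weight error, then $D^{(0)}=b$. Otherwise $D^{(0)}\le1/2$, and $\log(D^{(0)}/\epsilon)\le2\log(b/\epsilon)$ for all $\epsilon\le b^2$. In the remaining case the regression vectors start almost exact and the weights do not. There the weight error has to be counted: Appendix~\ref{app:count} shows that the bound in terms of $b$ alone cannot hold uniformly. The proof in \cite{KC} does count it, by redefining the error in its Appendix~D, so $D^{(0)}$ is also the quantity that appears in that argument.

\section{Analysis of Population EM}\label{sec:pop}

In this section and the next, $c\kappa\ge1$ and the current estimate is admissible. Then $D\le c\kappa$ and $S\le2c\kappa$. Setting $\gamma=10^6/\kappa$, we obtain
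\begin{equation}\label{eq:basin}
\gamma S\le1/8,\qquad D\le R_{\min}/2,\qquad \pi_j/\pi_l\le3\pi_j^*/\pi_l^*.
\end{equation}

As in \cite{KC}, write
\[
\beta_j^+-\beta_j^*=A^{-1}B,\qquad A=\Eh[w_jXX^\top],\quad B=\Eh[w_jXr_j^*].
\]
The quantities $\pi_j^+$, $A$ and $B$ are determined by the averages $\Eh[w_jg]$, where $g$ ranges over
\[
\G_j=\bigl\{\,1,\ \ \ip Xs^2,\ \ \ip Xs\,r_j^*/S\ :\ s\in\mathbb S^{d-1}\bigr\}.
\]
The next lemma applies to both versions of EM.

\begin{lemma}\label{lem:mstep}
Let $\alpha\le1/2$, and suppose that $|\Eh[w_jg]-\E[w_j^*g]|\le\alpha\pi_j^*$ for all $j$ and all $g\in\G_j$. Then the M-step is well defined, $|\pi_j^+-\pi_j^*|\le\alpha\pi_j^*$ for all $j$, and $D^+\le2\alpha S$.
\end{lemma}

\begin{proof}
Under $\D_j$ we have $r_j^*=e$. By \eqref{eq:bayes}, $\E[w_j^*g]$ therefore equals $\pi_j^*$, $\pi_j^*$ and $0$ for the three kinds of $g$. The hypothesis gives, in turn, $|\pi_j^+-\pi_j^*|\le\alpha\pi_j^*$, $A\succeq(\pi_j^*/2)I$ and $\|B\|\le\alpha S\pi_j^*$.
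\end{proof}

\subsection{Bounding the Overlap}

For $l\ne j$, define the \emph{overlap}
\[
v_{jl}=w_jw_l^*+w_lw_j^*.
\]
Given the sample, this is the probability that its true label is one of $j,l$ and a label drawn from the E-step weights is the other.

Let $\xi_j=\ip{X}{\beta_j-\beta_j^*}/D$, with $\xi_j=0$ if $D=0$. Then $\xi_j$ has variance at most $1$, and $r_j^*=r_j+D\xi_j$. Fix a unit vector $s$ and put
\[
H_{jl}=\ip Xs^2+\xi_j^2+\xi_l^2+\frac{r_j^2+r_l^2}{S^2}.
\]
Since $|r_j^*|/S\le|r_j|/S+|\xi_j|$, the three functions $g\in\G_j$ associated with $s$ satisfy
\begin{equation}\label{eq:envelope}
|g|\le1+H_{jl}\qquad\text{for every }l\ne j.
\end{equation}
The following is our main estimate.

\begin{lemma}\label{lem:overlap}
For every $j$ and every unit vector $s$,
\[
\sum_{l\ne j}\E\bigl[v_{jl}\exp(H_{jl}/24)\bigr]\le80\,\pi_j^*S/\kappa.
\]
\end{lemma}

Under $\D_l$, the residual $r_l$ has size at most about $S$, while $r_j$ has size at least about $R_{\min}$. The weight $w_j$ supplies a Gaussian factor that confines $r_j$ to a window of width about $S$, and this gains a factor of order $S/R_{\min}$. The proof is in Appendix~\ref{app:overlap}.

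\subsection{Bounding $A$, $B$ and the Mixing Weights}

Let $L_j=\log(\pi_j/\pi_j^*)+\bigl((r_j^*)^2-r_j^2\bigr)/2$, so that $w_jw_l^*/(w_lw_j^*)=\exp(L_j-L_l)$. Both families of weights sum to one, and $x-y=(x+y)\tanh\bigl(\frac12\log\frac xy\bigr)$ for $x,y>0$. Hence
\begin{equation}\label{eq:identity}
w_j-w_j^*=\sum_{l\ne j}(w_jw_l^*-w_lw_j^*)=\sum_{l\ne j}v_{jl}\tanh\frac{L_j-L_l}{2}.
\end{equation}
The hyperbolic tangent contributes a factor of order $D/S$, and the overlaps contribute $\pi_j^*S/\kappa$. Their product gives the next lemma, proved in Appendix~\ref{app:bias}.

\begin{lemma}\label{lem:bias}
For all $j$ and all $g\in\G_j$, we have $|\E[w_jg]-\E[w_j^*g]|\le\gamma D\,\pi_j^*$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
By Lemma~\ref{lem:bias} and \eqref{eq:basin}, Lemma~\ref{lem:mstep} applies with $\alpha=\gamma D\le1/8$. Thus $|\pi_j^+-\pi_j^*|\le\pi_j^*/8$ and
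\begin{equation}\label{eq:contract}
D^+\le2\gamma SD\le D/4.
\end{equation}
The new estimate is again admissible, and the theorem follows by induction.
\end{proof}

\section{Finite Sample EM Analysis}

It remains to compare $\E_m[w_jg]$ with $\E[w_jg]$. As \cite{KC} points out, discarding the factor $w_j$ would give a deviation proportional to the largest distance between regression vectors. With that factor kept, Lemma~\ref{lem:overlap} gives
\begin{equation}\label{eq:mgf}
\E\bigl[w_j\exp(|g|/24)\bigr]\le3\pi_j^*\qquad\text{for all }g\in\G_j.
\end{equation}
So $w_jg$ has variance $O(\pi_j^*)$ and an exponential tail of constant scale, and ordinary concentration applies. Appendix~\ref{app:finite} proves \eqref{eq:mgf} and the following consequence.

\begin{lemma}\label{lem:conc}
Fix an admissible estimate, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Let $m\ge C(d+\log(k/\delta))/(\pi_{\min}\epsilon^2)$, where $C$ is a large enough universal constant. With probability at least $1-\delta$,
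\[
|\E_m[w_jg]-\E[w_jg]|\le\epsilon\pi_j^*/8\qquad\text{for all }j\text{ and all }g\in\G_j.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Condition on the earlier batches, and suppose that the current estimate is admissible. The new batch is independent of that estimate, so the conclusion of Lemma~\ref{lem:conc} holds with probability at least $1-\delta/T$. On that event, Lemma~\ref{lem:bias} shows that Lemma~\ref{lem:mstep} applies with $\alpha=\gamma D+\epsilon/8\le1/4$. Thus $|\pi_j^+-\pi_j^*|\le\pi_j^*/4$ and
\[
D^+\le2\gamma SD+\frac{\epsilon(1+D)}4\le\frac D2+\frac\epsilon4.
\]
Since $D\le c\kappa$ and $\epsilon\le1\le c\kappa$, the new estimate is admissible. By a union bound, the recursion holds at all $T$ iterations with probability at least $1-\delta$. It gives $D^{(t)}\le2^{-t}D^{(0)}+\epsilon/2$.
\end{proof}

\section{Conclusion and Future Works}

The local convergence of EM for $k$ linear regressions follows from the identity \eqref{eq:identity} and one Gaussian integral. The bound \eqref{eq:contract} also describes the speed of population EM. It reads $D^+=O((D+D^2)/\kappa)$, so convergence is quadratic down to the noise level and then linear with rate $O(1/\kappa)$.

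Two questions raised in \cite{KC} are not addressed here. One is whether EM converges locally when the SNR is $o(k)$. The other is whether sample splitting can be avoided with the same statistical error. For the second, it would suffice to make Lemma~\ref{lem:conc} uniform over admissible estimates.

\appendix

\section{Proofs for Population EM}

We begin with the Gaussian integral.

\begin{lemma}\label{lem:gauss}
Let $G$ be a standard Gaussian vector, $V$ a linear form in $G$, and $Q$ a nonnegative quadratic form in $G$ with $\E Q\le1/4$. Then
\[
\E\exp(Q-V^2)\le\bigl(\tfrac12+\E V^2\bigr)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $V=\ip aG$ and $Q=G^\top MG$, where $M\succeq0$ and $\operatorname{tr}M\le1/4$. The matrix $P=I-2M$ satisfies $0\prec P\preceq I$ and $\det P\ge1-2\operatorname{tr}M\ge1/2$. The expectation equals $\det(P+2aa^\top)^{-1/2}$, and
\[
\det(P+2aa^\top)=(1+2a^\top P^{-1}a)\det P\ge\tfrac12+\|a\|^2.\qedhere
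\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

Fix $l\ne j$ and let $x=\exp((r_l^2-r_j^2)/2)$. For any $\lambda\in[0,1]$, the definition of $w_j$ and \eqref{eq:basin} give
\[
w_j\le\min\Bigl\{1,\frac{\pi_j}{\pi_l}\,x\Bigr\}\le\Bigl(1+\frac{3\pi_j^*}{\pi_l^*}\Bigr)\min\{1,x\}\le\Bigl(1+\frac{3\pi_j^*}{\pi_l^*}\Bigr)x^\lambda.
\]
Take $\lambda=1/(6S^2)$. Then $x^\lambda\exp(H_{jl}/24)=\exp(Q-V^2)$, where
\[
Q=\frac1{24}\Bigl(\ip Xs^2+\xi_j^2+\xi_l^2+\frac{3r_l^2}{S^2}\Bigr),\qquad V=\frac{r_j}{\sqrt{24}\,S}.
\]
Under $\D_l$, the vector $G=(X,e)$ is standard Gaussian, and
\[
r_l=e+\ip X{\beta_l^*-\beta_l},\qquad r_j=e+\ip X{\beta_l^*-\beta_j}
\]
are linear forms in $G$. The first has variance at most $1+D^2\le S^2$. The second has variance at least $(R_{\min}-D)^2\ge R_{\min}^2/4$. Hence $\E_{\D_l}Q\le6/24$ and $\E_{\D_l}V^2\ge R_{\min}^2/(96S^2)$. By \eqref{eq:bayes} and Lemma~\ref{lem:gauss},
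\[
\E\bigl[w_jw_l^*\exp(H_{jl}/24)\bigr]\le(\pi_l^*+3\pi_j^*)\,\E_{\D_l}\exp(Q-V^2)\le(\pi_l^*+3\pi_j^*)\,\frac{10S}{R_{\min}}.
\]
Add the same bound with $j$ and $l$ exchanged. Since $H_{jl}=H_{lj}$, this gives
\[
\E\bigl[v_{jl}\exp(H_{jl}/24)\bigr]\le40(\pi_j^*+\pi_l^*)\,S/R_{\min}.
\]
Finally, $\sum_{l\ne j}(\pi_j^*+\pi_l^*)\le k\pi_j^*+1\le2\pi_j^*/\pi_{\min}$. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

Let $s$ be the unit vector associated with $g$ (any unit vector if $g=1$). We claim that
\begin{equation}\label{eq:tanh}
\Bigl|\tanh\frac{L_j-L_l}2\Bigr|\le\frac{4D}{S}\,(1+H_{jl}).
\end{equation}
If $D\ge1$, the right side exceeds $1$. If $D\le1$, use $r_j^*=r_j+D\xi_j$ and the bound $|\log y|\le2|y-1|$ for $y\ge1/2$ to get
\[
|L_j|\le2D+D|\xi_jr_j|+\tfrac12D^2\xi_j^2\le2D+DS\bigl(\xi_j^2+r_j^2/S^2\bigr).
\]
The same holds for $l$. As $S\le2$, it follows that $|L_j-L_l|/2\le2D+DH_{jl}\le(4D/S)(1+H_{jl})$, which proves \eqref{eq:tanh}.

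Now combine \eqref{eq:identity}, \eqref{eq:tanh} and \eqref{eq:envelope}. Then use $1+H\le48\exp(H/48)$ and Lemma~\ref{lem:overlap}:
\[
\bigl|\E[(w_j-w_j^*)g]\bigr|\le\frac{4D}S\sum_{l\ne j}\E\bigl[v_{jl}(1+H_{jl})^2\bigr]\le\frac{4D}{S}\cdot48^2\cdot\frac{80\,\pi_j^*S}{\kappa}.
\]
This is at most $\gamma D\pi_j^*$, because $4\cdot48^2\cdot80<10^6$. \qed

\section{Proofs for Finite-Sample EM}\label{app:finite}

We use two standard facts.

\emph{Bernstein's inequality} \cite[Theorem 2.10]{BLM}. Suppose that $\E|W|^p\le\frac{p!}2\nu\tau^{p-2}$ for all integers $p\ge2$, and let $u>0$. With probability at least $1-2\exp(-u)$, the mean of $m$ independent copies of $W$ is within $\sqrt{2\nu u/m}+\tau u/m$ of $\E W$.

\emph{Nets} \cite[Lemmas 5.2--5.4]{Ver}. There is a set $N\subset\mathbb S^{d-1}$ of at most $9^d$ points such that $\sup_{\mathbb S^{d-1}}|F|\le2\max_N|F|$ for every linear form and every quadratic form $F$ on $\mathbb R^d$.

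\begin{proof}[Proof of \eqref{eq:mgf}]
We have $w_j=\sum_lw_jw_l^*\le w_j^*+\sum_{l\ne j}v_{jl}$. Under $\D_j$, $|g|\le1+\ip Xs^2+e^2$. Apply \eqref{eq:bayes} and Lemma~\ref{lem:gauss} with $V=0$ to the term $w_j^*$, and apply \eqref{eq:envelope} and Lemma~\ref{lem:overlap} to the other terms. Since $80S/\kappa\le1$ by \eqref{eq:basin},
\[
\E\bigl[w_j\exp(|g|/24)\bigr]\le\exp(1/24)\bigl(\sqrt2+80S/\kappa\bigr)\pi_j^*\le3\pi_j^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Since $0\le w_j\le1$, \eqref{eq:mgf} gives $\E|w_jg|^p\le\E[w_j|g|^p]\le3\pi_j^*\,24^p\,p!$ for $p\ge2$. Apply Bernstein's inequality with $\nu=6\cdot24^2\pi_j^*$, $\tau=24$ and $u=\log(6k\,9^d/\delta)\le4d+\log(k/\delta)$. For fixed $j$ and $g$, with probability at least $1-\delta/(3k\,9^d)$,
\[
|\E_m[w_jg]-\E[w_jg]|\le24\Bigl(\sqrt{12\pi_j^*u/m}+u/m\Bigr)\le\epsilon\pi_j^*/16.
\]
The last step holds for large $C$ because $u/m\le4\pi_j^*\epsilon^2/C$. Take a union bound over $j$, over $s\in N$ and over the three kinds of $g$. For each kind, the deviation is a constant, a quadratic form or a linear form in $s$. Passing from $N$ to the whole sphere therefore costs at most a factor of $2$.
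\end{proof}

\section{Deferred Proof: The Weight Error Must Be Counted}\label{app:count}

This appendix justifies the comment on the number of iterations in Section~3, and is not used in the proofs above. Let $K\ge1$ be arbitrary. We find an $\epsilon$ and an admissible start with regression error $b=2K\epsilon$ from which population EM has regression error greater than $K\epsilon$ at every step $t\le T:=K(1+\log(b/\epsilon))$. Note that $T$ does not depend on $\epsilon$.

Take $k=2$, $d=1$, $\pi_1^*=\pi_2^*=1/2$ and $\beta_1^*=-\beta_2^*=R/2$, with $R\ge2/c$. Use the coordinates $p=\pi_1-1/2$, $q=-(\beta_1+\beta_2)/2$ and $h=\beta_1-\beta_2-R$. The EM map is smooth near its fixed point $(0,0,0)$, and
\[
\log\frac{w_1}{w_2}=\log\frac{1+2p}{1-2p}+(R+h)X(Y+qX).
\]
To first order in $(p,q,h)$, we have $\beta_j^+-\beta_j^*=2\,\E[(w_j-w_j^*)Xr_j^*]$, and hence
\[
w_1-w_1^*=w_1^*w_2^*\,(4p+RX^2q+XYh),\qquad p^+=\E[w_1-w_1^*],\qquad q^+=R\,\E[(w_1-w_1^*)X^2].
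\]
The term in $h$ drops out of both expectations by the symmetry $Y\mapsto-Y$. So the linearized map acts on $(p,q)$ by a matrix with positive entries, and $\partial q^{(t)}/\partial p^{(0)}>0$ at the fixed point for every $t\ge1$.

We can therefore fix a small $p>0$ such that the run from $(p,0,0)$ has $q^{(t)}>0$ for $1\le t\le T$. Now start from $(p,b,0)$ and let $\epsilon\to0$. At $t=0$ the regression error is $2K\epsilon$. For $1\le t\le T$ it is at least $|q^{(t)}|$, which by continuity stays bounded away from zero. For small $\epsilon$, all these errors exceed $K\epsilon$. \qed

\end{document}
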